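# Synchronous coupling for Langevin Monte Carlo: the optimal dependence on the condition number at high accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for the randomized midpoint method are usually proved by synchronous coupling: the algorithm is compared with a Langevin diffusion driven by the same Brownian motion. We determine how far such bounds can be improved at high accuracy. Let the potential be $m$-strongly convex and $M$-smooth on $\mathbb R^p$, with $\kappa=M/m\ge4$ and $p\ge10$. For $\varepsilon\le\kappa^{-6}$, approximating the stationary vanilla diffusion with $\mathbb L_2$-error $\varepsilon\sqrt{p/m}$ takes order $\sqrt\kappa/\varepsilon$ gradient queries. For the kinetic diffusion with friction in $[4M,5M]$ and $\varepsilon\le\kappa^{-15}$, it takes order $(\kappa/\varepsilon)^{2/3}$ queries, up to a factor $(\log\kappa)^{1/3}$. Earlier guarantees for these problems were at least linear in $\kappa$. The lower bounds hold for all adaptive randomized algorithms, even those that know the whole Brownian path. The upper bounds are attained by the randomized midpoint method, with antithetic midpoints in the kinetic case. These optimality statements concern the pathwise error; the Wasserstein error can be smaller.

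## 1 Introduction

Langevin algorithms sample from a density $\pi\propto e^{-f}$ by discretizing a diffusion that leaves $\pi$ invariant. The randomized midpoint discretization was introduced by Shen and Lee (2019) and studied further by He et al. (2020). Yu, Karagulyan and Dalalyan (2023) gave explicit bounds for its vanilla version (RLMC) and its kinetic version (RKLMC). Up to logarithms, they reach accuracy $\varepsilon\sqrt{p/m}$ with
$$\kappa\varepsilon^{-1}+\kappa^{4/3}\varepsilon^{-2/3}\qquad\text{and}\qquad\kappa\varepsilon^{-2/3}+\kappa^{7/6}\varepsilon^{-1/3}$$
gradient evaluations, respectively. Their statements are in the Wasserstein distance $\mathsf W_2$. As they point out, their proofs use synchronous coupling, so they bound the mean-square distance to a trajectory of the diffusion.

For this pathwise error, Cao, Lu and Wang (2021) proved that the kinetic rate $\varepsilon^{-2/3}$ is optimal at fixed $\kappa$. They left open the sharp dependence on the condition number and the time horizon (their Remark 1.1(iv)). Linear dependence on $\kappa$ looks natural, because the diffusion relaxes in time $1/m$ and the step-size is measured in units of $1/M$.

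We show that at high accuracy the dependence is sublinear, and we identify it. Our contributions, for $\kappa\ge4$, are the following.

- Theorem 1 is a lower bound on the pathwise error of every algorithm that makes $N$ queries. It holds for every $N$, for the vanilla diffusion and every friction $\gamma\ge4M$, in all dimensions above a constant.
- Theorem 2 shows that, when $Mh\le c\kappa^{-5}$, the pathwise discretization error of RLMC with step-size $h$ is at most $CMh\sqrt{p/M}$, uniformly in time. This improves the bound of Yu et al. by a factor of order $\sqrt\kappa$ and matches Theorem 1.
- Theorem 3 treats an antithetic version of RKLMC with $\gamma\in[4M,5M]$ and $Mh\le c\kappa^{-9}$. It gains a factor of order $\sqrt{\kappa/\log\kappa}$ and matches Theorem 1 up to $\sqrt{\log\kappa}$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\rm op}$ and $|\cdot|_F$ for the operator and Frobenius norms, and $\preccurlyeq$ for the order on symmetric matrices. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive constants, universal unless stated otherwise, and $\asymp$ denotes equality up to such constants. The symbol $O(a)$ denotes a random vector $X$ with $\|X\|\le Ca$.

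## 2 Understanding the limits of synchronous coupling: a lower bound for all algorithms

**Assumption 1.** The function $f:\mathbb R^p\to\mathbb R$ is twice continuously differentiable and $mI\preccurlyeq\nabla^2f\preccurlyeq MI$, where $\kappa=M/m\ge4$.

Let $(W_t)_{t\in\mathbb R}$ be a two-sided Brownian motion. The vanilla and kinetic diffusions solve
$$dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dW_t,\tag{1}$$
$$dL_t=V_t\,dt,\qquad\gamma^{-1}dV_t=-\big(V_t+\nabla f(L_t)\big)dt+\sqrt2\,dW_t.\tag{2}$$
We regard (1) as the case $\gamma=\infty$. For $\gamma\in[4M,\infty]$, two solutions driven by $W$ approach each other at rate $e^{-mt}$; see (B.1). Sending the starting time to $-\infty$ therefore defines a unique stationary solution, which depends only on the past increments of $W$. From now on, $L$ and $V$ denote this solution. Thus $L_t\sim\pi$ and, in the kinetic case, $V_t\sim\mathcal N(0,\gamma I)$ is independent of $L_t$.

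An *algorithm with $N$ queries* is given $m,M,\gamma$, the minimizer $\theta_*$ of $f$, the whole path $W$ and independent randomness. It evaluates $f$ and $\nabla f$ at no more than $N$ adaptively chosen points and returns a vector $\hat\vartheta$. Define
$$\mathcal R_\gamma(N)=\inf_{\text{algorithms}}\ \sup_{f}\ \|\hat\vartheta-L_0\|,\qquad N_\gamma(\varepsilon)=\min\big\{N\ge1:\mathcal R_\gamma(N)\le\varepsilon\sqrt{p/m}\big\},$$
where $f$ ranges over Assumption 1. A guarantee proved by synchronous coupling over a time $T$ bounds $\mathcal R_\gamma$, up to an initialization term that decays like $e^{-mT}$.

**Theorem 1.** *Let $\delta\in(0,1)$, $p\ge5+\lceil4/\delta\rceil$, $\kappa\ge4$ and $\gamma\in[4M,\infty]$. There is $c_\delta>0$, depending only on $\delta$, such that for every $N\ge1$,*
$$\mathcal R_\gamma(N)\ \ge\ c_\delta\,\frac{\sqrt{\kappa\wedge N^{1-\delta}}}{N}\ \sqrt{1\wedge\frac{\gamma}{mN}}\ \sqrt{\frac pm}.$$

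Since $(\kappa\wedge N^{1-\delta})(1\wedge\kappa/N)\ge(\kappa^2/N)\wedge N^{1-2\delta}$, we obtain the following consequence.

**Corollary 1.** *Under the conditions of Theorem 1, for every $\varepsilon\in(0,1)$,*
$$N_\infty(\varepsilon)\ge c_\delta\min\Big\{\frac{\sqrt\kappa}{\varepsilon},\ \varepsilon^{-2/(1+\delta)}\Big\},\qquad N_\gamma(\varepsilon)\ge c_\delta\min\Big\{\Big(\frac\kappa\varepsilon\Big)^{2/3},\ \varepsilon^{-2/(1+2\delta)}\Big\}.$$

For small $\delta$, the first term attains each minimum once $\varepsilon$ is below a power of $\kappa$ close to $\kappa^{-1/2}$.

The proof, in Appendix A, adds small bumps with random signs to a quadratic potential with several fast coordinates and one slow coordinate. The fast coordinates carry the particle through many more than $N$ bumps in time $1/m$. Each bump pushes the slow coordinate, which retains the sum of the pushes.

Random signs are the classical device of Bakhvalov (1959), and Cao et al. also perturb a quadratic by bumps. Chen et al. (2026) couple oscillating coordinates to a weakly confined one to bound the bias of the Heun scheme from below. The bound of Clark and Cameron (1980) has a different cause, namely that only finitely many values of $W$ are observed.

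## 3 Randomized midpoint method for the vanilla Langevin diffusion

Let $t_k=kh$ and $I_k=[t_k,t_{k+1}]$. Let $U_0,U_1,\dots$ be independent uniform variables on $[0,1]$, independent of the pair formed by $W$ and the initial state. RLMC is defined by
$$\vartheta_{k+U}=\vartheta_k-hU_k\nabla f(\vartheta_k)+\sqrt2\,(W_{t_k+hU_k}-W_{t_k}),$$
$$\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_{k+U})+\sqrt2\,(W_{t_{k+1}}-W_{t_k}).$$

We first explain informally why the known bound is not tight. To first order, the error after $n$ steps is $\sum_kJ_{k+1}\zeta_k$. Here $\zeta_k$ is the quadrature noise, $H_k=\nabla^2f(L_{t_k})$, $J_n=I$ and $J_k=J_{k+1}(I-hH_k)$. The usual proof bounds the noise using $M$ and its decay using $m$.

However, the covariance of $\zeta_k$ is of order $h^3H_k^2\preccurlyeq Mh^3H_k$, so the matrix that creates the noise also damps it. Since
$$hJ_{k+1}H_kJ_{k+1}^\top\preccurlyeq J_{k+1}J_{k+1}^\top-J_kJ_k^\top,$$
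the variances should telescope to $Mh^2p$, which does not involve $m$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. If Assumption 1 holds and $Mh\le c\kappa^{-5}$, then for all $p,n\ge1$,*
$$\|\vartheta_n-L_{nh}\|\le e^{-mnh/8}\,\|\vartheta_0-L_0\|+C\,Mh\sqrt{p/M}.$$

**Corollary 2.** *If $p\ge10$, $\kappa\ge4$ and $\varepsilon\le\kappa^{-6}$, then $N_\infty(\varepsilon)\asymp\sqrt\kappa/\varepsilon$. RLMC with a step-size halved at regular time intervals attains this order.*

The leading term in Theorem 1 of Yu et al. is $1.77\,Mh\sqrt{p/m}$. Pedrotti and Whalley (2026) obtain the same order for the Euler scheme, also by synchronous coupling. Theorem 2 replaces $m$ by $M$ in this term.

Two obstacles separate the informal argument from a proof. The matrix $J_{k+1}$ depends on $\zeta_k$, and Assumption 1 gives no modulus of continuity for the Hessian. We handle both by splitting off from $W$ an independent Gaussian process with short memory. Averaging over this process smooths the Hessian, and it leaves a linear recursion whose coefficients do not depend on the main part of the noise.

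## 4 Improved error bound for the kinetic Langevin with antithetic midpoints

Set $Z=(L+V/\gamma,\ V/\gamma)$ and define the linear maps
$$A(z_1,z_2)=(0,-\gamma z_2),\qquad Bx=(x,x),\qquad P(z_1,z_2)=z_1-z_2.$$
Then $L=PZ$, and (2) becomes
$$dZ_t=AZ_t\,dt+B\{-\nabla f(PZ_t)\,dt+\sqrt2\,dW_t\}.\tag{3}$$
Given a measure $\mu_k$ of mass $h$ on $I_k$, consider the scheme
$$\begin{aligned}\hat Z_k(t)&=e^{(t-t_k)A}\hat Z_k+\int_{t_k}^te^{(t-s)A}B\{-\nabla f(P\hat Z_k)\,ds+\sqrt2\,dW_s\},\\ \hat Z_{k+1}&=e^{hA}\hat Z_k+\int_{I_k}e^{(t_{k+1}-t)A}B\{-\nabla f(P\hat Z_k(t))\,\mu_k(dt)+\sqrt2\,dW_t\}.\end{aligned}\tag{4}$$
RKLMC puts all the mass at $t_k+hU_k$. The *antithetic RKLMC* puts mass $h/2$ at each of $t_k+hU_k$ and $t_{k+1}-hU_k$, following the quadrature rule of Haber (1967). It uses three gradients per step.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. If Assumption 1 holds, $\gamma\in[4M,5M]$ and $Mh\le c\kappa^{-9}$, then for all $p,n\ge1$ the antithetic RKLMC satisfies*
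$$\|\hat Z_n-Z_{nh}\|\le e^{-mnh/8}\,\|\hat Z_0-Z_0\|+C\sqrt{\log\kappa}\;(Mh)^{3/2}\sqrt{p/M}.$$

**Corollary 3.** *If $p\ge10$, $\kappa\ge4$, $\gamma\in[4M,5M]$ and $\varepsilon\le\kappa^{-15}$, then*
$$c\,(\kappa/\varepsilon)^{2/3}\le N_\gamma(\varepsilon)\le C(\log\kappa)^{1/3}(\kappa/\varepsilon)^{2/3}.$$

The leading term in Theorem 2 of Yu et al. is $10(\gamma h)^{3/2}\sqrt{p/m}$. The second midpoint cancels the part of the quadrature error that is linear in time. Our proof needs this cancellation, and we make no claim for the original RKLMC.

The equation of Cao et al. is (2) with $\gamma=4M$, after a change of time, started from $(\theta_*,0)$. At time $T$, its solution is within $Ce^{-mT}\sqrt{p/m}$ of the stationary one. For $T\ge Cm^{-1}\log(1/\varepsilon)$, Corollary 3 therefore answers their question about $\kappa$, up to the logarithmic factor. We do not treat shorter horizons.

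Theorems 2 and 3 are proved together in Appendix B. The argument follows the pattern of normal deviations in averaging theory (Khasminskii, 1966), with estimates uniform in $p$. Pedrotti and Whalley also subtract a corrector from the error, though a different one. Srinivasan and Nagaraj (2025) and Chen et al. use, in Wasserstein form, the principle that a centered perturbation has a second-order effect after Gaussian smoothing.

## 5 Discussion of assumptions and outlook

Table 1 compares our bounds with the earlier ones.

| Diffusion | Yu et al. (2023) | Upper bound | Lower bound |
|---|---|---|---|
| Vanilla, $\varepsilon\le\kappa^{-6}$ | $\kappa\varepsilon^{-1}\log(1/\varepsilon)$ | $\sqrt\kappa/\varepsilon$ | $\sqrt\kappa/\varepsilon$ |
| Kinetic, $\gamma=5M$, $\varepsilon\le\kappa^{-15}$ | $\kappa\varepsilon^{-2/3}\log(1/\varepsilon)$ | $(\kappa/\varepsilon)^{2/3}(\log\kappa)^{1/3}$ | $(\kappa/\varepsilon)^{2/3}$ |

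*Table 1: Number of queries for pathwise error $\varepsilon\sqrt{p/m}$, up to universal constants, when $p\ge10$ and $\kappa\ge4$.*

**Range of accuracy.** Our step-size conditions do not involve the dimension, but they are much stronger than those of Yu et al., and our constants are not explicit. We have not optimized the exponents $5$ and $9$. Whether the lower bounds are attained for all $\varepsilon\le\kappa^{-1/2}$ remains open.

**Smoothness.** The upper bounds use no third derivative. The hard potentials are infinitely differentiable, but their third derivatives grow with $N$. Theorem 1 therefore does not apply under a fixed Lipschitz bound on the Hessian.

**Other distances.** Theorem 1 limits the pathwise error and the proofs that go through it. In $\mathsf W_2$, Chen et al. obtain $\kappa^{4/3}\varepsilon^{-2/3}$ and $\kappa^{5/4}\varepsilon^{-1/2}$ queries, up to logarithms, for a vanilla and a kinetic scheme. As $\varepsilon\to0$, these counts fall below our lower bounds, so they cannot be proved by synchronous coupling with the corresponding diffusions.

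## A The proof of the lower bound

In this appendix, constants may depend on $\delta$. Decreasing $M$ shrinks the class of potentials and preserves $\gamma\ge4M$, so we may assume $4\le\kappa\le4N^{1-\delta}$. Rescaling space by $\sqrt M$ and time by $M$, we also assume $M=1$, $m=1/\kappa$ and $\gamma\ge4$. Set
$$d=4+\lceil4/\delta\rceil,\qquad h=c_1\kappa/N,\qquad\ell^2=h(1\wedge\gamma h).$$
The constant $c_1\le1/4$ and a second small constant $\alpha\le1/2$ are fixed at the end. Until then, $c$ and $C$ do not depend on them. We have
$$h\le N^{-\delta}\le1,\qquad\kappa^2h^{d/2-2}\le16,\tag{A.1}$$
and it suffices to prove $\mathcal R_\gamma(N)^2\ge c\,p\,h\ell^2$.

### A.1 Proof of Theorem 1

**The potentials.** Form $\lfloor p/(d+1)\rfloor$ blocks of $d+1$ coordinates. We take $f$ to be a sum of independent random potentials, one per block, plus $\theta_i^2/2$ for each remaining coordinate. It is enough to show that the squared error in one block, averaged over $f$, is at least $ch\ell^2$.

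Within a block, put $\Gamma=\operatorname{diag}(\frac12,\dots,\frac12,2m)$ and $u=\Gamma^{1/2}\theta$. Fix a nonzero smooth function $b$, compactly supported in $(0,1)^{d+1}$, with $|\nabla b|\le1$ and $|\nabla^2b|_{\rm op}\le1$. Let $o$ be uniform on $[0,1]^{d+1}$. To each $z\in o+\mathbb Z^{d+1}$ attach an independent uniform sign $\omega_z$ and the *cell* $\ell(z+[0,1)^{d+1})$. The potential of the block is
$$\tfrac12|u|^2+\phi(u),\qquad\phi(u)=\alpha\ell^2\sum_z\omega_z\,b(u/\ell-z).$$
Its Hessian in $\theta$ lies between $\Gamma/2$ and $3\Gamma/2$, so Assumption 1 holds.

If we keep only the bump whose cell contains the origin, the minimizer lies in that cell. It is then also a critical point of the full potential. Hence the minimizer depends only on the sign of that one cell.

**The dynamics.** For $\lambda\in\{\frac12,2m\}$, let $\lambda_-\in[\lambda,2\lambda]$ and $\lambda_+\in[\gamma/2,\gamma]$ be the roots of $x^2-\gamma x+\gamma\lambda$. Define
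$$k_\lambda(t)=\frac{\gamma\lambda}{\lambda_+-\lambda_-}\big(e^{-\lambda_-t}-e^{-\lambda_+t}\big),\qquad t\ge0,$$
with $k_\lambda(t)=\lambda e^{-\lambda t}$ if $\gamma=\infty$. This is the density of a sum of independent exponential variables with rates $\lambda_\pm$. Since $\gamma\ge8\lambda$,
$$0\le k_\lambda(t)\le2\lambda e^{-\lambda t},\qquad k_{2m}\ge cm\ \text{ on }[\kappa,2\kappa],\qquad\int_0^tk_\lambda\asymp(1\wedge\lambda t)(1\wedge\gamma t).\tag{A.2}$$

Let $u_t$ be the stationary solution in the coordinates $u$, and let $u^0_t$ be the stationary solution for $\phi=0$. With $k=\operatorname{diag}(k_{1/2},\dots,k_{1/2},k_{2m})$, variation of constants gives
$$u_t=u^0_t-\int_0^\infty k(s)\,\nabla\phi(u_{t-s})\,ds.\tag{A.3}$$
The coordinates of $u^0$ are independent Gaussian processes with autocovariance $\int_t^\infty k_\lambda$. Their increments over a time $t$ therefore have variance $2\int_0^tk_\lambda$.

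Let $X$ be the last coordinate of $u_0$, and let $\psi$ be the last partial derivative of $b$. Let $\chi_z(t)$ be the indicator that $u^0_t$ is within distance $\ell$ of cell $z$. Define
$$T_z=\int_{-\infty}^0e^{mt}\chi_z(t)\,dt,\qquad w_z=\frac1m\int_0^\infty k_{2m}(s)\,\psi(u^0_{-s}/\ell-z)\,ds.$$
Neither quantity depends on the signs. Moreover, $|w_z|\le4T_z$ and $\sum_zT_z\le C\kappa$. For a function of the signs, let $\partial_z$ denote half the difference between its values at $\omega_z=1$ and $\omega_z=-1$. We need two lemmas, proved in Section A.2.

**Lemma 1.** *If $\alpha\le c$, then $|\partial_zX+\alpha\ell m\,w_z|\le C\alpha^2\ell m\,T_z$ for every $z$.*

**Lemma 2.** *We have $\mathbb E\sum_zw_z^2\ge c\kappa h$, and $\mathbb E\sum_zT_z^n\le C\kappa h^{n-1}$ for $n=2,3$.*

**The algorithm.** Let $\hat X$ be the algorithm's estimate of $X$. Let $\mathcal Q$ consist of the cell of the origin and the cells containing the block components of the queries, so $|\mathcal Q|\le N+1$.

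Fix $W$, $o$, the other blocks and the algorithm's randomness. Changing the sign of a cell outside $\mathcal Q$ changes none of the algorithm's observations. It thus changes neither $\mathcal Q$ nor $\hat X$. Consequently $\Theta=-\sum_{z\notin\mathcal Q}\omega_zw_z$ satisfies
$$\mathbb E[\hat X\Theta]=0,\qquad\mathbb E\Theta^2\le\mathbb E\sum_zw_z^2\le C\kappa h,\qquad\mathbb E[X\Theta]=-\mathbb E\sum_{z\notin\mathcal Q}w_z\,\partial_zX.$$
By Hölder's inequality and Lemma 2,
$$\mathbb E\sum_{z\in\mathcal Q}w_z^2\le(N+1)^{1/3}(C\kappa h^2)^{2/3}\le Cc_1^{1/3}\kappa h.$$
Lemmas 1 and 2 now give
$$\mathbb E[(X-\hat X)\Theta]\ge\alpha\ell m\cdot\kappa h\,\big(c-Cc_1^{1/3}-C\alpha\big).$$
Fix $c_1$ and $\alpha$ small enough. The Cauchy–Schwarz inequality yields $\|X-\hat X\|^2\ge c\,mh\ell^2$. The corresponding coordinate of $L_0$ is $X/\sqrt{2m}$, so its squared error is at least $ch\ell^2$. ∎

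### A.2 Proofs of the technical lemmas

**Proof of Lemma 1 (effect of one sign).** Since $|\nabla\phi|\le\alpha\ell$, (A.3) gives $|u_t-u_t^0|\le C\alpha\ell\le\ell$ for all signs. Hence
$$|\nabla b(u_t/\ell-z)-\nabla b(u^0_t/\ell-z)|\le C\alpha\,\chi_z(t).$$
Subtract the two versions of (A.3) with $\omega_z=\pm1$, and use that $\nabla\phi$ is $\alpha$-Lipschitz. This gives
$$\partial_zu_t=-\int_0^\infty k(s)\big\{\alpha\ell\,\nabla b(u^0_{t-s}/\ell-z)+e_{t-s}\big\}ds,\qquad|e_t|\le\alpha|\partial_zu_t|+C\alpha^2\ell\,\chi_z(t).\tag{A.4}$$

Consider the norm $[y]=\int_{-\infty}^0e^{mt}|y_t|\,dt$. Convolution with $k_\lambda$ multiplies it by at most $\int_0^\infty e^{ms}k_\lambda(s)\,ds\le4$. Therefore
$$[\partial_zu]\le C\alpha\ell\,T_z+C\alpha[\partial_zu].$$
The left-hand side is finite because $\partial_zu$ is bounded. For small $\alpha$ we obtain $[\partial_zu]\le C\alpha\ell T_z$, and then $[e]\le C\alpha^2\ell T_z$. To conclude, take the last coordinate of (A.4) at $t=0$ and use $k_{2m}(s)\le4me^{-ms}$. ∎

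**Proof of Lemma 2 (occupation times).** Averaging over $o$ turns the sum over $z$ into an integral. With $\hat\psi$ the unitary Fourier transform, Plancherel's identity gives
$$\mathbb E\sum_zw_z^2=\frac1{m^2}\iint k_{2m}(s)k_{2m}(s')\int|\hat\psi(\xi)|^2\,\mathbb E\,e^{i\langle\xi,\,u^0_{-s}-u^0_{-s'}\rangle/\ell}\,d\xi\,ds\,ds'.$$
The Gaussian characteristic function is positive. By (A.2), it is at least $e^{-C|\xi|^2}$ when $|s-s'|\le h$. Restricting to such pairs in $[\kappa,2\kappa]^2$ proves the first claim.

For the second claim, write $T_z^n$ as $n!$ times an integral over $0\ge s_1\ge\dots\ge s_n$, and put $t=s_1-s_n$. The exponential weight is at most $e^{ms_1}e^{-mt}$, and
$$\sum_z\prod_i\chi_z(s_i)\le C\,\mathbf 1\{|u^0_{s_1}-u^0_{s_n}|\le C\ell\}.$$
By (A.2), applied to the first $d$ coordinates, this event has probability at most $C(1\wedge h/t)^{d/2}+Ch^{d/2}$. Integrating over $s_1$ and any intermediate time,
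$$\mathbb E\sum_zT_z^n\le C\kappa\int_0^\infty t^{n-2}e^{-mt}\big\{(1\wedge h/t)^{d/2}+h^{d/2}\big\}dt\le C\kappa\big(h^{n-1}+\kappa^{n-1}h^{d/2}\big).$$
The claim follows from (A.1). ∎

## B The proof of the upper bounds

We rescale so that $M=1$ and $m=1/\kappa$, and write $g=\nabla f$ and $H=\nabla^2f$. Let $j=1$ in the vanilla case and $j=2$ in the kinetic case. For $j=1$, set $Z=L$, $A=0$ and $B=P=I$, and let $\mu_k$ be the mass $h$ at $t_k+hU_k$. Then (3) and (4) cover both cases.

Assume $h\le c\kappa^{-1-4j}$. Put $\Lambda=1$ if $j=1$ and $\Lambda=\log\kappa$ if $j=2$, and define
$$\ell=h^{j/2},\qquad\mathcal E=\ell\sqrt{\Lambda hp},\qquad\Delta_k=\hat Z_k-Z_{t_k}.$$
We must prove that $\|\Delta_n\|\le e^{-mnh/8}\|\Delta_0\|+C\mathcal E$.

### B.1 Some preliminary results

**Contraction.** For every symmetric $S$ with $mI\preccurlyeq S\preccurlyeq I$,
$$-\langle z,(A-BSP)z\rangle\ge\max\big\{m|z|^2,\ \tfrac12|S^{1/2}B^\top z|^2\big\}.\tag{B.1}$$
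For $j=1$ this is immediate. For $j=2$, the left-hand side equals $z_1^\top Sz_1+\gamma|z_2|^2-z_2^\top Sz_2\ge z_1^\top Sz_1+3|z_2|^2$. This is the computation of Dalalyan and Riou-Durand (2020). Since $h\le cm$, the matrix $D=I+h(A-BSP)$ satisfies
$$DD^\top\preccurlyeq(1-mh/2)I-\tfrac h2BSB^\top.\tag{B.2}$$

**Quadrature.** Let $\nu_k=\mu_k-dt$ on $I_k$. This signed measure annihilates constants, and also affine functions if $j=2$. If a process $\phi$ is independent of $U_k$, then $\int\phi\,d\nu_k$ has mean zero over $U_k$, and
$$\Big\|\int\phi\,d\nu_k\Big\|^2\le\Big\|\int\phi\,d\mu_k\Big\|^2\le h\int_{I_k}\|\phi_t\|^2dt.\tag{B.3}$$

**One step.** Integration by parts under $\pi$ gives $\|g(L_t)\|^2=\mathbb E\operatorname{tr}H(L_t)\le p$. Hence $L_t-L_{t_k}=O(\ell\sqrt p)$ on $I_k$. Subtracting (3) from (4) gives
$$P\hat Z_k(t)=L_t+P\Delta_k+O\big(h\|\Delta_k\|+h\ell\sqrt p\big)$$
and, with $E_t=e^{(t_{k+1}-t)A}$,
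$$\Delta_{k+1}=e^{hA}\Delta_k-\int E_tB\{g(P\hat Z_k(t))-g(L_t)\}\,d\mu_k-\int E_tBg(L_t)\,d\nu_k.$$
If $j=1$, then $E_t=I$. If $j=2$, then $(E_t-I)Bg(L_t)$ is affine in $t$ up to $O(h^2\sqrt p)$, so its $\nu_k$-integral is $O(h^3\sqrt p)$. In both cases,
$$\Delta_{k+1}=\Psi_k(\Delta_k)-B\int g(L_t+P\Delta_k)\,d\nu_k+O\big(h^2\|\Delta_k\|+h^2\ell\sqrt p\big),\tag{B.4}$$
where
$$\Psi_k(z)=z+hAz-B\int_{I_k}\{g(L_t+Pz)-g(L_t)\}\,dt.$$
By (B.2), the map $\Psi_k$ is $\sqrt{1-mh/2}$-Lipschitz.

**Scales.** Set
$$r=(\kappa h)^{j/2},\qquad\rho=\sqrt\kappa\,\ell,\qquad q=\sqrt{1-\rho^2/r^2}.$$
Thus $q=0$ if $j=1$, and $q^2=1-m$ if $j=2$. Define $\tau$ by $r^2=c_0\tau^{2j-1}$, where $c_0\le1$ is the universal constant chosen in Lemma 3, and put $\sigma=r\sqrt\tau$. The step-size condition gives $h\le\tau\le1$ and $\tau\le C\kappa^{-3-j}$. It also gives
$$\sqrt\tau\le Cm^2,\qquad\sigma\le Cm^{3/2}\ell,\qquad r\tau^j\le Cm\,\ell\sqrt h.\tag{B.5}$$
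The last inequality amounts to $h\le C\kappa^{-5}$ if $j=1$, and to $h\le C\kappa^{-4}$ if $j=2$.

**Lemma 3 (splitting the Brownian motion).** *On an enlarged space there is a centered stationary process $\beta$, jointly Gaussian with $W$, with the following properties. Its coordinates are i.i.d., with variance $r^2$ and zero covariance at lags at least $\tau$. It is independent of the process $\bar W$ defined by*
$$d\bar W=\sqrt2\,dW-d\beta\quad(j=1),\qquad d\bar W=\sqrt2\,dW-(\dot\beta+\ddot\beta/\gamma)\,dt\quad(j=2).$$
*Moreover, $d\bar W/dt=O(\sqrt p/r)$ if $j=1$, and $\dot\beta=O(\sqrt{\tau p})$ if $j=2$.*

*Proof.* It suffices to construct, in each coordinate, independent Gaussian processes $\beta$ and $\bar W$ for which the resulting $W$ is a Brownian motion.

For $j=1$, take $c_0=1/3$. Give $\beta$ the covariance $\frac\tau3(1-|t|/\tau)_+^3$ and $d\bar W/dt$ the covariance $\frac2\tau(1-|t|/\tau)_+$. Both are positive definite by Pólya's criterion. The variances of the increments of $\beta$ and $\bar W$ over a time $t$ add up to $2t$.

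For $j=2$, give $\beta$ the covariance $r^2\chi(t/\tau)$. Here $\chi$ is a fixed smooth positive definite function supported in $[-1,1]$, with $\chi(0)=1$. The spectral density of $\dot\beta+\ddot\beta/\gamma$ is
$$(\omega^2+\omega^4/\gamma^2)\,r^2\tau\hat\chi(\tau\omega)\le Cc_0.$$
For small $c_0$, this lies below the constant spectral density of $\sqrt2\,dW$. Let $d\bar W$ have the difference as its spectral density. ∎

We take the enlargement independent of $(U_k)$. Let $\mathbb E_\beta$ denote integration over $\beta$, with $\bar W$ and $(U_k)$ fixed. Write $\beta$ as a linear function of a standard Gaussian sequence, and let $\mathrm D$ denote the derivative with respect to this sequence. A random vector $\xi$ is *$\lambda$-Lipschitz* if $|\mathrm D\xi|_{\rm op}\le\lambda$. We use the Gaussian Poincaré inequality
$$\mathbb E_\beta|\xi-\mathbb E_\beta\xi|^2\le\mathbb E_\beta|\mathrm D\xi|_F^2.$$

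A unit shift of the Gaussian sequence changes $\beta$ by a deterministic path $b$. If a measure $\mathfrak m$ gives mass at most $C\tau$ to each interval of length $2\tau$, then
$$\int|b_t|^2\,d\mathfrak m\le C\sigma^2.\tag{B.6}$$
Indeed, for every test function $\psi$, the finite range of the covariance gives
$$\Big(\int\langle b,\psi\rangle\,d\mathfrak m\Big)^2\le\operatorname{Var}\int\langle\beta,\psi\rangle\,d\mathfrak m\le Cr^2\tau\int|\psi|^2d\mathfrak m.$$

Let $\Xi=Z-\beta$ if $j=1$, and $\Xi=Z-(\beta+\dot\beta/\gamma,\ \dot\beta/\gamma)$ if $j=2$. Then
$$d\Xi=A\Xi\,dt+B\{-g(P\Xi+\beta)\,dt+d\bar W\}.\tag{B.7}$$
With $\bar L_t=\mathbb E_\beta L_t$ and $\tilde Z_t=\Xi_t-\mathbb E_\beta\Xi_t$, we have $L_t=\bar L_t+\beta_t+P\tilde Z_t$.

**Lemma 4.** *The vector $\tilde Z_t$ is $C\sigma$-Lipschitz, and $\tilde Z_t=O(\sigma\sqrt p)$. For $0\le t-t'\le3\tau$,*
$$P\tilde Z_t=Pe^{(t-t')A}\tilde Z_{t'}+O(r\tau^j\sqrt p).$$

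*Proof.* Start (B.7) at time $-T$ from a fixed point, and change $\beta$ to $\beta+b$. The resulting change $y$ of the solution satisfies $\dot y=(A-BSP)y-BSb$, where $S$ is an average of Hessians. By (B.1),
$$\frac d{dt}|y|^2\le-|S^{1/2}B^\top y|^2+2|S^{1/2}B^\top y|\,|b|\le|b|^2.$$
Use (B.6) and let $T\to\infty$. This proves the Lipschitz bound, and the Poincaré inequality gives $\tilde Z_t=O(\sigma\sqrt p)$.

Next, $d\tilde Z/dt=A\tilde Z-B\{g(L)-\mathbb E_\beta g(L)\}$. The term in braces has $\mathbb L_2$-norm at most $\|L-\bar L\|\le Cr\sqrt p$. The last claim follows by variation of constants, since $|Pe^{sA}B|_{\rm op}\le Cs^{j-1}$. ∎

For $\varrho>0$, let $g_\varrho$ and $H_\varrho$ denote the convolutions of $g$ and $H$ with $\mathcal N(0,\varrho^2I)$.

**Lemma 5 (linearization).** *We have $|H_\varrho(x)-H_\varrho(y)|_F\le|x-y|/\varrho$. If $\xi$ and $\eta$ are $\lambda$-Lipschitz functions of a standard Gaussian sequence and $\mathbb E\eta=0$, then*
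$$\big\|g_\varrho(x+\xi+\eta)-g_\varrho(x+\xi)-H_\varrho(x)\eta\big\|\le\frac{4\lambda}\varrho\|\eta\|+\Big(\mathbb E\big|\{H_\varrho(x+\xi)-H_\varrho(x)\}\mathrm D\eta\big|_F^2\Big)^{1/2}.$$

*Proof.* Let $e$ be a unit vector. By symmetry of third derivatives, $\partial_eH_\varrho$ is the Jacobian of $x\mapsto H_\varrho(x)e$. It equals $\varrho^{-1}\mathbb E[H(x+\varrho Y)e\,Y^\top]$ with $Y\sim\mathcal N(0,I)$. Bessel's inequality gives $|\partial_eH_\varrho|_F\le1/\varrho$, which proves the first claim.

Let $R$ be the vector to be bounded. Since $\eta$ is centered,
$$\langle e,\mathbb ER\rangle=\int_0^1\mathbb E\langle Y_s-\mathbb EY_s,\eta\rangle\,ds,\qquad Y_s=H_\varrho(x+\xi+s\eta)e.$$
The Poincaré inequality gives $\|Y_s-\mathbb EY_s\|\le2\lambda/\varrho$. Hence $|\mathbb ER|\le2\lambda\|\eta\|/\varrho$. Finally,
$$\mathrm DR=\{H_\varrho(x+\xi+\eta)-H_\varrho(x+\xi)\}\mathrm D(\xi+\eta)+\{H_\varrho(x+\xi)-H_\varrho(x)\}\mathrm D\eta.$$
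The first term has Frobenius norm at most $2\lambda|\eta|/\varrho$. Applying the Poincaré inequality to $R$ completes the proof. ∎

### B.2 Proof of Theorems 2 and 3

Define the main part of the noise and the averaged linear dynamics by
$$a_t=g(\bar L_t+\beta_t)-g_\rho(\bar L_t+q\beta_t),\qquad\zeta_k=\int a_t\,d\nu_k,$$
$$\bar H_k=\frac1h\int_{I_k}H_r(\bar L_t)\,dt,\qquad D_k=I+h(A-B\bar H_kP).$$
Note that $\mathbb E_\beta a_t=0$ and that $D_k$ depends only on $\bar W$. The next proposition is proved in Section B.3.

**Proposition 1.** *For every $\bar W$-measurable matrix $0\preccurlyeq Q\preccurlyeq I$,*
$$\int\{g(L_t)-a_t\}\,d\nu_k=O(h\ell\sqrt{mp}),\tag{B.8}$$
$$\|Q^{1/2}\zeta_k\|^2\le C\Lambda h^2\ell^2\big(\mathbb E\operatorname{tr}(Q\bar H_k)+mp\big).\tag{B.9}$$

Define $G_k=0$ for $k\le0$ and $G_{k+1}=D_kG_k-B\zeta_k$ for $k\ge0$. With $J_k=D_{n-1}\cdots D_k$, we have $G_n=-\sum_{k=0}^{n-1}J_{k+1}B\zeta_k$. Given $(\bar W,\beta)$, the summands are independent and centered. By (B.2),
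$$|J_k|_{\rm op}^2\le(1-mh/2)^{n-k},\qquad\tfrac h2\operatorname{tr}\big(J_{k+1}B\bar H_kB^\top J_{k+1}^\top\big)\le|J_{k+1}|_F^2-|J_k|_F^2.$$
Apply (B.9) to $B^\top J_{k+1}^\top J_{k+1}B$ divided by $2(1-mh/2)^{n-k-1}$. The first part of the resulting sum telescopes:
$$\|G_n\|^2\le C\Lambda h\ell^2\sum_{k=0}^{n-1}\Big\{\mathbb E\big(|J_{k+1}|_F^2-|J_k|_F^2\big)+mhp\,(1-mh/2)^{n-k-1}\Big\}\le C\mathcal E^2.\tag{B.10}$$

It remains to compare $\Delta_n$ with $G_n$. Put $n_0=\lceil\tau/h\rceil$. The following proposition is proved in Section B.4.

**Proposition 2.** *We have $\Psi_k(G_k)=D_kG_k+w_k+O(mh\mathcal E)$. Here $w_k=O(h\mathcal E)$ is a function of $\bar W$, $\beta$ and $U_0,\dots,U_{k-1}$, and $\mathbb E\langle w_k,w_i\rangle=0$ whenever $|k-i|>n_0$.*

Let $F_0=0$ and $F_{k+1}=(1-h)F_k+w_k$. Then
$$\|F_k\|^2\le Cn_0h^2\mathcal E^2\sum_{i\ge0}(1-h)^{2i}\le C\tau\mathcal E^2,$$
so $F_k=O(m\mathcal E)$. Since $z\mapsto\Psi_k(z)-z$ is $Ch$-Lipschitz,
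$$\Psi_k(G_k+F_k)=G_{k+1}+F_{k+1}+B\zeta_k+O(mh\mathcal E).$$
Put $y_k=\|\Delta_k-G_k-F_k\|$, so that $\|\Delta_k\|\le y_k+C\mathcal E$. Subtract the last display from (B.4) and use $\sqrt h\le m$:
$$\begin{aligned}\Delta_{k+1}-G_{k+1}-F_{k+1}={}&\{\Psi_k(\Delta_k)-\Psi_k(G_k+F_k)\}-B\int\{g(L_t+P\Delta_k)-a_t\}\,d\nu_k\\&+O(h^2y_k+mh\mathcal E).\end{aligned}$$
The first term does not depend on $U_k$ and the second has mean zero over $U_k$, so they are orthogonal. By (B.3) and (B.8), the second term is $O(hy_k+\sqrt{mh}\,\mathcal E)$. Therefore
$$y_{k+1}\le\big\{(1-mh/2+Ch^2)y_k^2+Cmh\mathcal E^2\big\}^{1/2}+Ch^2y_k+Cmh\mathcal E.$$
Square this, using $(x+x')^2\le(1+\frac{mh}8)x^2+(1+\frac8{mh})x'^2$ and $h\le cm$. We obtain
$$y_{k+1}^2\le(1-mh/4)\,y_k^2+Cmh\,\mathcal E^2.$$
Hence $y_n\le e^{-mnh/8}\|\Delta_0\|+C\mathcal E$, which proves both theorems. ∎

**Proof of Corollaries 2 and 3.** The lower bounds are Corollary 1 with $\delta=4/5$.

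For the upper bounds, start from $\theta_*$, with zero velocity if $j=2$. The initial error is at most $C\sqrt{\kappa p}$, because
$$m\|L_0-\theta_*\|^2\le\mathbb E\langle g(L_0),L_0-\theta_*\rangle=p.$$
Write $\mathcal E(h)$ for $\mathcal E$, and run the scheme with $h_0=c\kappa^{-1-4j}$ for a time $C\kappa\log\kappa$. The error is then at most $C\mathcal E(h_0)$. For $i=1,2,\dots$, continue with $\lceil16\kappa/h_i\rceil$ steps of size $h_i=2^{-i}h_0$. Since $2^{3/2}e^{-2}<1/2$, induction shows that the error after stage $i$ is at most $C\mathcal E(h_i)$, with $C$ independent of $i$.

Stop at the first stage where this bound is below $\varepsilon\sqrt{\kappa p/2}$, and shift time so that the run ends at $0$. Since $|P|_{\rm op}\le\sqrt2$, the position has the required accuracy. The number of queries is at most
$$C\kappa^{2+4j}\log\kappa+C\kappa\Big(\frac{\Lambda}{\kappa\varepsilon^2}\Big)^{1/(j+1)}.$$
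In the stated ranges of $\varepsilon$, the second term dominates. ∎

### B.3 Proof of Proposition 1 (structure of the noise)

By Lemma 4,
$$g(L_t)-a_t=g_\rho(\bar L_t+q\beta_t)+O(\sigma\sqrt p),\tag{B.11}$$
and $\sigma\le C\ell\sqrt m$ by (B.5).

**The vanilla case.** We have $d\bar L/dt=-\mathbb E_\beta g(L)+d\bar W/dt=O(\sqrt p/r)$. Since $h/r=\ell\sqrt m$, this gives $\bar L_t-\bar L_{t_k}=O(\ell\sqrt{mp})$ on $I_k$. As $q=0$, the right-hand side of (B.11) is constant on $I_k$ up to $O(\ell\sqrt{mp})$. This proves (B.8).

Similarly,
$$a_t-a_{t_k}=g(\bar L_t+\beta_t)-g(\bar L_t+\beta_{t_k})+O(\ell\sqrt{mp}).$$
Let $\phi=Q^{1/2}g(\bar L_t+\cdot)$. The correlation between $\beta_t$ and $\beta_{t_k}$ is at least $1-3h/\tau$, and $r^2=\tau/3$. Expanding $\phi$ in Hermite polynomials and using $1-x^n\le n(1-x)$, we get
$$\mathbb E_\beta|\phi(\beta_t)-\phi(\beta_{t_k})|^2\le2h\,\mathbb E_\beta|\nabla\phi(\beta_t)|_F^2\le2h\operatorname{tr}\big(QH_r(\bar L_t)\big).$$
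The last step uses $H^2\preccurlyeq H$. Now (B.3) gives (B.9).

**The kinetic case.** Here the noise involves the velocity, on which $Q$ may depend. We use two lemmas, proved in Section B.5.

**Lemma 6.** *For each $q'\in[0,1]$ there is a $C^2$ curve $(x_t)_{t\in I_k}$, depending only on $(\bar W,\beta)$, with the following properties. For each $t\in I_k$, the vector $\dot x_t\sim\mathcal N(0,\gamma I)$ is independent of $x_t$, and*
$$\ddot x_t=O(\sqrt p),\qquad\bar L_t+q'\beta_t=x_t+O(\sigma\sqrt p).$$

**Lemma 7.** *Let $\xi$ and $v$ be standard Gaussian vectors and let $0\preccurlyeq Q\preccurlyeq I$ be a random matrix, with $(Q,v)$ independent of $\xi$. For fixed $x$, the matrix $K=H(x+r\xi)-H_\rho(x+qr\xi)$ satisfies*
$$\|Q^{1/2}Kv\|^2\le C\Lambda\big(\mathbb E\operatorname{tr}(QH_r(x))+mp\big).$$

Take $q'=q$ in Lemma 6. By (B.11),
$$g(L_t)-a_t=g_\rho\big(x_{t_k}+(t-t_k)\dot x_{t_k}\big)+O(h\sqrt{mp}).$$
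Conditionally on $x_{t_k}$, apply Lemma 5 with $\xi=0$ and $\eta=(t-t_k)\dot x_{t_k}$. It shows that the first term is affine in $t$ up to $O(h^2\sqrt p/\rho)=O(h\sqrt{mp})$. Since $\nu_k$ annihilates affine functions, (B.8) follows.

For (B.9), note that $Q$ and $\bar L$ depend only on $\bar W$. We may therefore replace $\beta$ in the definition of $a_t$ by a copy $\beta^*$ independent of all other variables. Call the result $a_t^*$, and write $\beta^*_{t_k}=r\xi$. Take $q'=0$ in Lemma 6. Since $\beta^*_t-\beta^*_{t_k}=O(h\sqrt{\tau p})$ and $h\le r$,
$$a^*_t=\phi(x_t)+O(\sigma\sqrt p),\qquad\phi(x)=g(x+r\xi)-g_\rho(x+qr\xi).$$
Subtract the constant $\phi(x_{t_k})$ and use (B.3):
$$\|Q^{1/2}\zeta_k\|^2\le2h^3\int_{I_k}\|Q^{1/2}\nabla\phi(x_t)\dot x_t\|^2dt+Ch^2\sigma^2p.$$
Apply Lemma 7 conditionally on $x_t$. By Lemma 5,
$$\mathbb E\operatorname{tr}\big(Q\{H_r(x_t)-H_r(\bar L_t)\}\big)\le\frac{\sqrt p}r\,\|x_t-\bar L_t\|\le Cp\sqrt\tau\le Cmp.$$
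Together with $\sigma^2\le Cm\ell^2$, this proves (B.9). ∎

### B.4 Proof of Proposition 2 (linearization error)

By definition, $\Psi_k(G_k)-D_kG_k=-B\int_{I_k}R_t\,dt$, where
$$R_t=g(L_t+PG_k)-g(L_t)-H_r(\bar L_t)PG_k.$$
Let $\mathcal F_i$ be generated by $\bar W$, all the $U$'s and $(\beta_s)_{s\le t_i}$. Put $n=k-n_0$ and
$$\xi_t=Pe^{(t-t_n)A}\tilde Z_{t_n},\qquad\eta=PG_n.$$
Both vectors are $\mathcal F_n$-measurable, whereas $\beta_t$ is independent of $\mathcal F_n$ for $t\in I_k$.

By (B.9) with $Q=I$, we have $\|\zeta_i\|^2\le Ch\mathcal E^2$. Orthogonality of the $\zeta_i$ and (B.10) then give $G_k-G_n=O(\sqrt\tau\,\mathcal E)$. By Lemma 4 and (B.5), it follows that $R_t=R_t'+O(m\mathcal E)$, where
$$R'_t=g(\bar L_t+\beta_t+\xi_t+\eta)-g(\bar L_t+\beta_t+\xi_t)-H_r(\bar L_t)\eta=O(\mathcal E).$$
Set
$$R_t''=\mathbb E[R_t'\mid\mathcal F_n]=g_r(\bar L_t+\xi_t+\eta)-g_r(\bar L_t+\xi_t)-H_r(\bar L_t)\eta$$
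and $w_k=-B\int_{I_k}(R'_t-R''_t)\,dt$. This vector is $\mathcal F_{k+1}$-measurable and centered given $\mathcal F_{k-n_0}$. It depends on the $U$'s only through $G_n$. It therefore has the stated properties.

It remains to prove $R_t''=O(m\mathcal E)$. We apply Lemma 5 with $\bar W$ and the $U$'s fixed. We have $\mathbb E_\beta\eta=0$ and
$$\mathrm D\eta=-\sum_{i=0}^{n-1}PJ_{i+1}B\int K_s\,\mathrm D\beta_s\,\nu_i(ds),\qquad K_s=H(\bar L_s+\beta_s)-qH_\rho(\bar L_s+q\beta_s).$$
Here $|K_s|_{\rm op}\le1$ and $\sum_ih|J_{i+1}|^2_{\rm op}\le C\kappa$. The Cauchy–Schwarz inequality and (B.6), with $\mathfrak m=\sum_i|\nu_i|$, show that $\eta$ is $C\sqrt\kappa\,\sigma$-Lipschitz. So is $\xi_t$, by Lemma 4. After averaging over $\bar W$ and the $U$'s, the first term in Lemma 5 thus contributes at most $C\sqrt{\kappa\tau}\,\mathcal E$.

For the second term, let $e$ be a vector that does not depend on the $U$'s. Since $|\mathrm D\beta_s|_{\rm op}=r$, independence of the $U_i$ and (B.3) give
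$$\mathbb E_U|e^\top\mathrm D\eta|^2\le C\kappa hr^2|e|^2.$$
Apply this to the rows of $H_r(\bar L_t+\xi_t)-H_r(\bar L_t)$. This matrix does not depend on the $U$'s and has Frobenius norm at most $|\xi_t|/r$. The second term therefore contributes at most $C\sqrt{\kappa h}\,\|\xi_t\|$. By Lemma 4 and (B.5),
$$\|R_t''\|\le C\sqrt{\kappa\tau}\,\mathcal E+C\sigma\sqrt{\kappa hp}\le Cm\mathcal E.\qquad∎$$

### B.5 Proofs of the technical lemmas

**Proof of Lemma 6 (a curve with Gaussian velocity).** Let $t'=t_k-\tau$, and let $y$ solve $\ddot y=-\gamma g(y)$ with $(y_{t'},\dot y_{t'})=(L_{t'},V_{t'})$. This Hamiltonian flow preserves $\pi\otimes\mathcal N(0,\gamma I)$. In particular, $\ddot y_t=O(\sqrt p)$.

Put $\eta_t=\sqrt2\,\gamma\int_{t'}^t(t-s)\,dW_s$. For $t\in I_k$, both $y_t$ and $L_t-\eta_t$ equal $L_{t'}+(t-t')V_{t'}+O(\tau^2\sqrt p)$. Both $\eta$ and $\beta$ vary by $O(h\sqrt{\tau p})$ on $I_k$. Since $\tau^2+h\sqrt\tau\le C\sigma$, Lemma 4 gives
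$$\bar L_t+q'\beta_t=x_t+O(\sigma\sqrt p),\qquad x_t:=y_t+\eta_{t_k}-(1-q')\beta_{t_k}.$$

By Lemma 3, the pair $(\eta_{t_k},\beta_{t_k})$ is jointly Gaussian with $W$ and uncorrelated with its increments before $t'$. It is therefore independent of the path $y$. Since $\dot y_t$ is independent of $y_t$, the vector $\dot x_t=\dot y_t$ is independent of $x_t$. ∎

**Proof of Lemma 7 (a matrix depending on the velocity).** We use the noncommutative Khintchine inequality (Lust-Piquard, 1986), with the constant of Buchholz (2001). It states that, if a rectangular matrix $X$ is a linear function of a standard Gaussian vector, then for every integer $n\ge1$,
$$\mathbb E\operatorname{tr}\big[(XX^\top)^n\big]\le(2n-1)!!\,\max\big\{\operatorname{tr}\big[(\mathbb EXX^\top)^n\big],\ \operatorname{tr}\big[(\mathbb EX^\top X)^n\big]\big\}.$$

Let $S=H_r(x)^{-1/2}$, and abbreviate $H(x+r\xi)$ to $H$. Let $\mathsf T$ be the Mehler operator that multiplies the $n$th Hermite component of a function of $\xi$ by $q^n$. Then $K=(I-\mathsf T)H$. Since $1-q\le m$, every function $F$ of $\xi$ in the Gaussian Sobolev space satisfies
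$$\|(I-\mathsf T)F\|^2\le\min\{\|F\|^2,\ m\|\nabla F\|^2\}.\tag{B.12}$$
The first bound holds for every square-integrable $F$.

Choose an orthonormal basis $(\varphi_i)$ of the finite-dimensional subspace of $\mathbb L_2$ spanned by the entries of $K$. Let $X$ be the matrix with columns $S\,\mathbb E_\xi[\varphi_iK]\,v$. Then $XX^\top=S\,\mathbb E_\xi[Kvv^\top K]\,S$, and
$$\mathbb EXX^\top=S\,\mathbb E[K^2]\,S\preccurlyeq S\,\mathbb E[H^2]\,S\preccurlyeq I.$$
For the other product, duality gives
$$|\mathbb EX^\top X|_{\rm op}\le\sup_{\|\varphi\|=1}\big|S\,\mathbb E[\varphi K]\big|_F^2\le\sup_{|Y|_F=1}\|\operatorname{tr}(YSK)\|^2.$$

Fix such a matrix $Y$, and let $u(\xi)=YS\{g(x+r\xi)-g_r(x)\}/r$. Then $\operatorname{tr}(YSK)=(I-\mathsf T)\operatorname{div}u$. The vector $u$ is centered, so
$$\|u\|^2\le\mathbb E|\nabla u|_F^2=\mathbb E|YSH|_F^2\le1.$$
Put $F=\langle\xi,u\rangle$. Gaussian integration by parts gives
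$$\|F-\operatorname{div}u\|^2=\|u\|^2+\mathbb E\operatorname{tr}[(\nabla u)^2]\le2.$$
Moreover, $\nabla F=u+HSY^\top\xi$, so $\|\nabla F\|^2\le2+2\kappa\le4\kappa$. By (B.12), $\|\operatorname{tr}(YSK)\|\le\sqrt2+2$.

Thus $\mathbb EXX^\top$ and $\mathbb EX^\top X$ both have operator norm at most $12$, and their common trace is at most $p$. Since $(2n-1)!!\le n^n$, the Khintchine inequality yields
$$\mathbb E\operatorname{tr}[(XX^\top)^n]\le(12n)^np.$$
Take $n=\lceil\log\kappa\rceil$ and $\lambda=12en$. We have $XX^\top\preccurlyeq\lambda I+\lambda^{1-n}(XX^\top)^n$ and $0\preccurlyeq S^{-1}QS^{-1}\preccurlyeq I$. Therefore
$$\|Q^{1/2}Kv\|^2=\mathbb E\operatorname{tr}\big(S^{-1}QS^{-1}XX^\top\big)\le\lambda\,\mathbb E\operatorname{tr}\big(QH_r(x)\big)+\lambda e^{-n}p.$$
Since $e^{-n}\le m$ and $\lambda\le C\Lambda$, the lemma follows. ∎
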